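\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{Exact Pure Equilibria in Almost All Large PPA-Games\\ and Weighted Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Proportional Payoff Allocation Game (PPA-Game), each of $N$ players picks one of $K$ resources and shares its payoff in proportion to player- and resource-specific weights. A pure Nash equilibrium (PNE) need not exist, yet Xu et al.\ found one in all but one of twenty million random instances. We prove that this reflects a general law. Take any weighted congestion game with smooth cost functions, arbitrary strategy sets and resource-dependent weights, and perturb one number per resource at random. Then an \emph{exact} PNE exists with probability $1-O(K^4\omega^{1/4})$, where $\omega$ is the largest normalized weight. In the worst case, only affine or exponential costs guarantee a PNE, and earlier results for many players gave approximate equilibria. For monotone costs, we also find the equilibrium in time polynomial in the size of the game and the inverse of the smallest weight. Finally, for a class of distributions that includes the four simulated by Xu et al., we prove that a random PPA-Game has a PNE with probability $1-O(N^{-c})$, uniformly over all $K$.
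\end{abstract}

\section{Introduction}
Content creators who cover the same topic divide its audience, and better creators take larger shares. Xu, Wang, Zhang, Li and Cui~\cite{xu} modeled this competition by the PPA-Game. It belongs to the family of weighted congestion games, which also describes unsplittable routing and load balancing. The first question about such a system is whether it has a stable state, that is, a pure Nash equilibrium (PNE).

The worst-case answer is negative. Unweighted congestion games always have a PNE~\cite{ros}, but among continuous cost functions only affine or exponential ones preserve this guarantee when players have weights~\cite{hk}. Deciding existence is strongly NP-hard~\cite{ds}. The PPA-Game also has counterexamples~\cite{xu,ssz}. Simulation gives a very different picture: among $2\cdot10^7$ random PPA-Games, Xu et al.\ met a single one without a PNE. Their efficiency and learning guarantees assume that a PNE exists, but their sufficient conditions do not cover typical random instances.

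We explain this observation and show that it extends far beyond proportional allocation. Non-existence in large weighted congestion games is confined to a small set of parameters, whatever the strategy sets and weights.

The proofs have two steps. We first forecast the equilibrium loads and fit a potential to the forecast, so that its error on a move is much smaller than the \emph{square} of the change in load. If a maximizer of this potential is not a PNE, it must therefore be almost tied with a neighboring profile. We then use the convexity of the maximum value in the resource parameters to show that such close ties are rare.

This gives three results.
\begin{itemize}
\item Every smooth weighted congestion game with small players has an exact PNE with high probability once its $K$ resources are perturbed (Theorem~\ref{thm:general}). The same holds for large PPA-Games with adversarial weights (Theorem~\ref{thm:large}).
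\item Random PPA-Games have a PNE with probability $1-O(N^{-c})$ for every $K$ (Theorem~\ref{thm:random}). This includes the simulated regime, in which $N$ and $K$ are comparable and players are not small.
\item For monotone costs, a randomized local search finds an exact PNE of the perturbed game efficiently (Theorem~\ref{thm:alg}).
\end{itemize}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:exist} states the existence theorems, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Related Works}\label{sec:related}
\paragraph{Proportional Allocation}
Versions of the PPA-Game are known as project games~\cite{bgm} and as the ponds dilemma~\cite{gus}. A PNE exists when payoffs are equal or widely separated, when weights do not depend on the resource~\cite{xu}, and when $K=2$~\cite{gus}. The closest work is by Siialov, Suzdaltsev and Zhukov~\cite{ssz}. Extending~\cite{gus}, they use the integral potential to obtain a $(1+o(1))$-approximate PNE in congestion games with resource-dependent weights, for fixed $K$ and $N\to\infty$. Their result needs no perturbation. Ours give exact equilibria, let $K$ grow, and need no lower bound on individual weights for existence.

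\paragraph{Weighted Congestion Games}
Affine costs admit an exact potential~\cite{fks}, also with resource-dependent weights~\cite{hkm}. Our potential~\eqref{eq:Phi} reduces to it in the affine case. Adding correction terms to the integral potential is an established way to obtain approximate equilibria for nonlinear costs; see, e.g.,~\cite{cggs,cf}. We fit the correction to the instance, which makes it accurate enough for exact equilibria.

\paragraph{Large and Random Games}
Games in which players have little influence on each other have approximate pure equilibria~\cite{as}. Carmona and Podczeck~\cite{cp} prove generic existence of strict pure equilibria in large anonymous games with continuous actions and differentiable payoffs. In our setting actions are discrete, and many players may be nearly indifferent. For comparison, a many-player game with i.i.d.\ continuous payoffs has a PNE with probability tending only to $1-1/e$~\cite{rs}.

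\paragraph{Smoothed Analysis}
Our perturbation model follows~\cite{st,bv}. Lemma~\ref{lem:iso} is a multiscale relative of the isolation lemmas in~\cite{mvv,bv}, proved by the covering argument of the Hardy--Littlewood maximal inequality. Smoothed analyses of congestion games~\cite{ggm,gia} study the running time of local search in unweighted games, where existence is automatic.

\section{Pure Equilibria in Large Games}\label{sec:exist}
\subsection{Game Formulation}
There are $N$ players and $K$ resources. A profile $\pi=(\pi_j)_{j\in[N]}$ is a PNE if no player $j$ can strictly increase her payoff $\U_j(\pi)$ by changing $\pi_j$ alone.

\begin{definition}[Weighted congestion game]\label{def:wcg}
Player $j$ has a nonempty strategy set $\mathcal S_j\subseteq2^{[K]}$, private values $b_j:\mathcal S_j\to\R$, and weights $w_{j,k}\ge0$, normalized so that $\sum_jw_{j,k}\le1$ for each $k$. The load of resource $k$ is $W_k(\pi)=\sum_{j:k\in\pi_j}w_{j,k}$. Given parameters $\theta\in[0,1]^K$, the payoffs are
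\[
\U_j(\pi)=b_j(\pi_j)+\sum_{k\in\pi_j}w_{j,k}\,h_k(W_k(\pi),\theta_k),\qquad h_k(x,t)=f_k(x)+t\,g_k(x).
\]
The game is \emph{$L$-smooth} if, on $[0,1]$, we have $1\le g_k\le L$ and the derivatives $f_k',g_k'$ are $L$-Lipschitz and at most $L$ in absolute value. We write $\omega=\max_{j,k}w_{j,k}>0$.
\end{definition}

\begin{definition}[PPA-Game~\cite{xu}]
Resource $k$ has a payoff $\mu_k\in(0,1]$, and the weights satisfy $w_{j,k}\in[0,1]$. Each player picks one resource. Player $j$ on resource $k$ receives $\mu_kw_{j,k}/W_k(\pi)$, or $0$ if $W_k(\pi)=0$.
\end{definition}

\subsection{Analysis of Pure Nash Equilibria}
\subsubsection{Small Weights Alone Do Not Suffice}
The following two-player construction, of the kind used in~\cite{hk}, works at every scale.

\begin{example}\label{ex:no}
Player 1 has weight $2t$ and picks $\{A,B\}$ or $\{C,D\}$. Player 2 has weight $t$ and picks $\{A,C\}$ or $\{B,D\}$. The unit cost is $x^2$ on $A,D$ and $4.5\,tx$ on $B,C$. The players always share exactly one resource, and every deviation changes its type. Sharing a quadratic resource adds $5t^2$ and $8t^2$ to their respective unit costs. Sharing a linear one adds $4.5t^2$ and $9t^2$. So there is no PNE, however small $t$ is.
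\end{example}

\subsubsection{Existence after Perturbing the Resources}
\begin{theorem}[Main theorem]\label{thm:general}
Fix any $L$-smooth weighted congestion game. Let $\theta_1,\dots,\theta_K\in[0,1]$ be independent, with densities at most $\phi$. Then the game has an exact PNE with probability at least
\[
1-C\,K^4L^2\phi^2\,\omega^{1/4},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{remark}
The bound does not depend on $N$, the strategy sets, the private values or the smallest weight, and no monotonicity is assumed. For example, take a classical weighted congestion game with total weight $1$ and any twice continuously differentiable costs $c_k$. Add to each cost an independent toll that is uniform on $[0,\sigma]$, where $\sigma\le1$. This is the case $f_k=-c_k-\sigma$, $g_k=1$, $\phi=1/\sigma$. For fixed resources and costs, a PNE exists with probability tending to one as soon as $\sigma/\omega^{1/8}\to\infty$.
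\end{remark}

\begin{remark}
Only $K$ numbers are random, and they are common to all players. They do not remove near-indifference: in a routing game, congestion still nearly equalizes the costs of the paths in use.
\end{remark}

The equilibrium is a maximizer of a corrected integral potential. Define
\begin{equation}\label{eq:Phi}
\begin{aligned}
P_\theta(\pi)&=\sum_jb_j(\pi_j)+\sum_k\int_0^{W_k(\pi)}h_k(x,\theta_k)\,dx,\\
\Phi_{\theta,d}(\pi)&=P_\theta(\pi)+\frac12\sum_kd_k\sum_{j:k\in\pi_j}w_{j,k}^2 .
\end{aligned}
\end{equation}
The vector $d$ comes from a forecast $(\bar\pi,\bar\theta)$, through $d_k(\bar\pi,\bar\theta)=\partial_xh_k(W_k(\bar\pi),\bar\theta_k)$.

In the PPA-Game, the unit payoff $\mu_k/x$ is singular at $x=0$. Truncating it gives the next result.

\begin{theorem}[Large PPA-Games]\label{thm:large}
Let $\beta\in(0,1)$, and fix any weights with $\sum_jw_{j,k}\ge\beta N$ for all $k$. Let $\mu_1,\dots,\mu_K\in[\beta,1]$ be independent, with densities at most $\phi$. Then the PPA-Game has a PNE with probability at least $1-CK^{10}\beta^{-12}\phi^2N^{-1/4}$, where $C$ is an absolute constant.
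\end{theorem}

\subsubsection{Existence in Random PPA-Games}
Now let the weights be copies of a random variable $w\in[0,1]$ and the payoffs be copies of $\mu\in(0,1]$, all independent. We write $|A|$ for the Lebesgue measure of $A\subseteq\R$.

\begin{theorem}[Random PPA-Games]\label{thm:random}
Suppose there are constants $C_0,a,a'>0$ and $q\in(0,1]$ with $a<2q$ such that, for all $t\in(0,1]$ and all Borel sets $A$,
\begin{equation}\label{eq:laws}
\Prob[w\ge1-t]\ge t^a/C_0,\qquad \Prob[w\le t]\le C_0t^{a'},\qquad \Prob[\mu\in A]\le C_0|A|^q .
\end{equation}
Then there are $C,c>0$, depending only on the two distributions, such that for all $N$ and all $K$ the PPA-Game has a PNE with probability at least $1-CN^{-c}$.
\end{theorem}

\begin{remark}
Densities on $[0,1]$ that are bounded above and away from zero satisfy~\eqref{eq:laws} with $a=a'=q=1$. This covers the uniform, truncated normal and truncated $t$ distributions of~\cite{xu}, with truncation understood as conditioning. Their fourth choice, $\mathrm{Beta}(1/2,1/2)$, satisfies~\eqref{eq:laws} with $a=a'=q=1/2$.
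\end{remark}

\begin{remark}
When $K$ is comparable to $N$, shares are of constant size and Theorem~\ref{thm:large} says nothing. Here we use a second potential, a variant of the Eisenberg--Gale objective $\sum_k\mu_k\log W_k$~\cite{eg}. At its maximizer, players who share a resource have weights close to $1$. The share of any would-be deviator is then predictable, and this replaces smallness.
\end{remark}

\section{Computing an Equilibrium}\label{sec:alg}
\subsection{Algorithm}
The proof of Theorem~\ref{thm:general} uses a global maximizer. The algorithm instead maintains an approximate local maximizer while the parameters follow a short random walk that ends at the true $\theta$.

We assume that strategy sets are listed explicitly, that $|f_k|,|b_j|\le L$, and that $h_k$, its derivative and its integral can be evaluated at unit cost. If several strategies of a player produce the same loads, we keep only one with the largest private value. This creates no new PNE. Let $\omega_0$ be the smallest positive weight, and set
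\[
\kappa=3KL\omega^{1/5},\qquad \zeta=\min\{\omega/N,\kappa\omega_0^2\},\qquad \ell=1+\lceil\log_2(L/\omega_0)\rceil,
\]
\[
\delta_i=2^i\kappa\omega_0\ \ (i\in[\ell]),\qquad v=\ell\Big/\sum_i\delta_i^{-2},\qquad T=\lceil\omega/v\rceil .
\]
To \emph{climb} a function of profiles means to repeat the unilateral move that increases it most, as long as the increase is at least $\zeta$.

\begin{enumerate}
\item Sample a walk $Z_0=0,Z_1,\dots,Z_T$ in $\R^K$ with independent steps $\pm\delta_ie_k$. The sign and $k$ are uniform, and $i$ has probability $v/(\ell\delta_i^2)$.
\item Sample $\tau$ uniformly from $\{0,\dots,T-1\}$. Put $\theta^0=\theta-Z_\tau$ and $\theta^t=\theta^0+Z_t$.
\item Climb $P_{\theta^0}$ from any profile to obtain $\bar\pi$. Put $d=d(\bar\pi,\theta^0)$.
\item For $t=0,\dots,\tau$, climb $\Phi_{\theta^t,d}$ from the current profile to obtain $\pi^t$. Output $\pi^\tau$.
\end{enumerate}

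\subsection{Theoretical Analysis}
\begin{theorem}\label{thm:alg}
Fix an $L$-smooth game in which $h_k(\cdot,t)$ is nonincreasing for all $k$ and $t\in[0,1]$. Let $\theta$ be uniform on an axis-parallel cube of side $1/\phi$ in $[0,1]^K$. The algorithm runs in time polynomial in the size of the game, $L$ and $1/\omega_0$. It outputs an exact PNE with probability at least $1-CK^3L^2\phi\,\ell\,\omega^{1/5}$, where $C$ is an absolute constant.
\end{theorem}

\begin{remark}
The truncation in Appendix~\ref{app:large} is monotone. So the algorithm also applies to the games of Theorem~\ref{thm:large} when the payoffs are uniform on a cube.
\end{remark}

\section{Conclusions}\label{sec:conc}
Weighted congestion games with small players have exact pure equilibria for almost all resource parameters, and for monotone costs these can be found efficiently. Random PPA-Games have them for any number of resources. Our bounds are asymptotic and do not predict the numerical frequency observed in~\cite{xu}. We leave open the optimal rates, the case $a\ge2q$, and the convergence of unmodified improvement paths.

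\appendix
\section{Omitted Proofs}
\subsection{Proof of Theorem~\ref{thm:general}}
Put $y_k(\pi)=\int_0^{W_k(\pi)}g_k(x)\,dx\in[0,L]$. Both $P_\theta(\pi)$ and $\Phi_{\theta,d}(\pi)$ are affine in $\theta\in\R^K$, with gradient $y(\pi)$. Changing $W_k$ by an amount $z$ changes $y_k$ by between $z$ and $Lz$. A forecast with $\bar\theta\in[0,1]^K$ has $|d_k|\le2L$. Since $\sum_jw_{j,k}^2\le\omega$, it satisfies
\begin{equation}\label{eq:close}
|\Phi_{\theta,d}-P_\theta|\le KL\omega .
\end{equation}
We need three lemmas. The first bounds the error of the potential when the forecast is good.

\begin{lemma}\label{lem:error}
Let $\theta,\bar\theta\in[0,1]^K$ and $\epsilon\ge\omega$. Suppose $\|\theta-\bar\theta\|_\infty\le\epsilon$ and $\|y(\pi)-y(\bar\pi)\|_\infty\le\epsilon$, and let $d=d(\bar\pi,\bar\theta)$. If $\pi'$ arises from $\pi$ by a move of player $j$, then
\[
\big|\Phi_{\theta,d}(\pi')-\Phi_{\theta,d}(\pi)-\U_j(\pi')+\U_j(\pi)\big|\le3KL\epsilon\,\|y(\pi')-y(\pi)\|_\infty^2 .
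\]
\end{lemma}
\begin{proof}
The private values cancel, and only resources that $j$ enters or leaves contribute. Let $k$ be one of them, let $w=w_{j,k}$, and let $x$ be the load of the other players on $k$. Write $h=h_k(\cdot,\theta_k)$. Integrating by parts, the contribution of $j$ to the potential at $k$, minus her payoff there, is
\[
\int_x^{x+w}h(z)\,dz+\tfrac12d_kw^2-wh(x+w)=\int_x^{x+w}(z-x)\big(d_k-h'(z)\big)\,dz .
\]
Every $z$ in this range is within $\omega+\epsilon\le2\epsilon$ of $W_k(\bar\pi)$. Hence $|d_k-h'(z)|\le4L\epsilon+L\epsilon$, and the integral is at most $\frac52L\epsilon w^2$ in absolute value. Finally, $w\le|y_k(\pi')-y_k(\pi)|$.
\end{proof}

The second lemma shows that good forecasts are usually available. Let $V(\theta)=\max_\pi P_\theta(\pi)$, a convex function on $\R^K$, and let
\[
J_k(\theta,s)=V(\theta+se_k)+V(\theta-se_k)-2V(\theta).
\]
As a function of $\theta_k$, $V$ is piecewise linear with slopes in $[0,L]$. A jump of size $z$ in the slope at $t$ contributes $z(s-|\theta_k-t|)_+$ to $J_k$, so $\int_\R J_k\,d\theta_k\le Ls^2$. Thus, whenever $\theta$ has independent coordinates with densities at most $\phi$,
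\begin{equation}\label{eq:J}
\E J_k(\theta,s)\le\phi Ls^2 .
\end{equation}
Call $\pi$ \emph{near-optimal at $\theta$} if $P_\theta(\pi)\ge V(\theta)-\gamma$, where $\gamma=3KL\omega$. By~\eqref{eq:close}, every maximizer of $\Phi_{\theta,d}$ is near-optimal at $\theta$. Let $\Lambda_\rho(\theta)$ be the $\ell_\infty$-diameter of
\[
\{y(\pi):\ \pi\text{ is near-optimal at some }\theta'\text{ with }\|\theta'-\theta\|_\infty\le\rho\}.
\]

\begin{lemma}\label{lem:stable}
If $\rho\ge\sqrt\omega/2$ and $\theta$ has independent coordinates with densities at most $\phi$, where $\phi\ge1$, then $\E\Lambda_\rho(\theta)\le32K^2L\phi\rho$.
\end{lemma}
\begin{proof}
Fix $\theta$ and a subgradient $y^*$ of $V$ at $\theta$. The function $R(z)=V(\theta+z)-V(\theta)-z\cdot y^*$ is convex and nonnegative. For $\|z\|_\infty\le2\rho$, convexity gives
\[
R(z)\le\frac1K\sum_kR(Kz_ke_k)\le\frac1K\sum_kJ_k(\theta,2K\rho)=:\bar J .
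\]
Let $\pi$ be near-optimal at $\theta+z$, where $\|z\|_\infty\le\rho$. Evaluating $\pi$ at $\theta+z\pm\rho e_k$ shows that
\[
R(z\pm\rho e_k)\ge R(z)-\gamma\pm\rho\,(y_k(\pi)-y_k^*).
\]
So $\rho|y_k(\pi)-y^*_k|\le\bar J+\gamma$, and $\Lambda_\rho\le2(\bar J+\gamma)/\rho$. Now use $\E\bar J\le4K^2L\phi\rho^2$ from~\eqref{eq:J}, and $\gamma\le12KL\rho^2$.
\end{proof}

The third lemma bounds the set of near-ties at all scales at once. Consider finitely many affine functions of $t\in\R$, with maximum $M(t)$. Call $t$ \emph{$\kappa$-fragile} if one function attains $M(t)$ and another, whose slope differs from the first by some $z\ne0$, has value at least $M(t)-\kappa z^2$.

\begin{lemma}\label{lem:iso}
If all slopes lie in an interval of length $\Lambda$, then the $\kappa$-fragile points have measure at most $32\kappa\Lambda$.
\end{lemma}
\begin{proof}
The second derivative $M''$ is a nonnegative measure of total mass at most $\Lambda$. Let $t$ be fragile, with slopes $y$ and $y+z$. By symmetry assume $z>0$, and put $\delta=2\kappa z$. Then
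\[
M(t+\delta)\ge M(t)-\kappa z^2+\delta(y+z)=M(t)+\delta(y+z/2).
\]
Since $y$ is a subgradient at $t$, we get $M''([t,t+\delta])\ge z/2$. So the interval $I_t=(t-2\delta,t+2\delta)$ satisfies $|I_t|\le16\kappa M''(I_t)$.

The fragile set is a finite union of compact intervals. Choose a minimal finite subcover from the $I_t$. It covers each point of $\R$ at most twice, so its total length is at most $32\kappa\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Note that $\phi\ge1$. Let $\rho=1/\lceil\omega^{-1/2}\rceil\in[\sqrt\omega/2,\sqrt\omega]$, $\epsilon=\omega^{1/4}$ and $\kappa=3KL\epsilon$. Partition $[0,1]^K$ into a grid of boxes of side $\rho$. In each box fix a point $\bar\theta$ and a maximizer $\bar\pi$ of $P_{\bar\theta}$, and use $d=d(\bar\pi,\bar\theta)$ throughout the box. Given $\theta$, let $\pi$ maximize $\Phi_{\theta,d}$.

By Lemma~\ref{lem:stable} and Markov's inequality, $\Lambda_\rho(\theta)>\epsilon$ with probability at most $32K^2L\phi\,\omega^{1/4}$. Suppose that $\Lambda_\rho(\theta)\le\epsilon$, so that Lemma~\ref{lem:error} applies. If $\pi$ has a profitable deviation $\pi'$, then
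\[
0\le\Phi_{\theta,d}(\pi)-\Phi_{\theta,d}(\pi')<\kappa\|y(\pi')-y(\pi)\|_\infty^2 .
\]
In particular the norm is positive. We call $\theta$ \emph{bad for $k$} if this happens and coordinate $k$ attains the norm.

Fix $k$, the other coordinates $\theta_{-k}$, and a grid interval $I$ for $\theta_k$. This fixes $d$. Consider the profiles that maximize $\Phi_{\theta,d}$ for some $\theta_k\in I$, together with their unilateral deviations. Their potentials are affine functions of $\theta_k$. For every $t\in I$, the slopes lie in an interval of length $\Lambda_\rho(t,\theta_{-k})+2L\omega$. Every bad $\theta_k\in I$ is $\kappa$-fragile for this family. By Lemma~\ref{lem:iso}, the bad points of $I$ have measure at most
\[
\frac{32\kappa}{\rho}\int_I\big(\Lambda_\rho(t,\theta_{-k})+2L\omega\big)\,dt .
\]
Sum over $I$, multiply by $\phi$, and average over $\theta_{-k}$. Lemma~\ref{lem:stable}, applied with a uniform $k$th coordinate, gives
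\[
\Prob[\theta\text{ is bad for }k]\le32\kappa\phi\,(32K^2L\phi+4L)=O(K^3L^2\phi^2\omega^{1/4}).
\]
A union bound over $k$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}
\begin{proof}
Divide all weights by $N$. Payoffs are unchanged, $\omega\le1/N$, and $\beta\le\sum_jw_{j,k}\le1$. Put $x_0=\beta^2/(4K)$. We may assume $1/N\le x_0$, since otherwise the bound is trivial.

Let $g(x)=1/x$ for $x\ge x_0$ and $g(x)=2/x_0-x/x_0^2$ for $x<x_0$. Take singleton strategies, $b_j=0$, $f_k=0$, $g_k=g$ and $\theta=\mu$. This game is $2x_0^{-3}$-smooth, so by Theorem~\ref{thm:general} it has a PNE $\pi$ with the stated probability.

Since $xg(x)\le1$, the payoffs at $\pi$ sum to at most $K$. Suppose $W_k(\pi)<x_0$ for some $k$. Each player $j$ either uses $k$ or could move there, so she earns at least $\beta w_{j,k}\,g(2x_0)$. These amounts sum to at least $\beta^2/(2x_0)=2K$, a contradiction. Hence all loads are at least $x_0$. All payoffs and deviation payoffs at $\pi$ therefore agree with those of the PPA-Game.
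\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
In this subsection, $C,c>0$ and all implied constants depend only on the two distributions, and $N$ is large. After rescaling, we may assume that the essential supremum of $\mu$ is $1$. Then $p_0=\Prob[\mu\ge3/4]>0$. With probability $1-e^{-cK}$,
\begin{equation}\label{eq:many}
\text{at least $p_0K/2$ resources have payoff at least $3/4$.}
\end{equation}
Almost surely the weights are positive and the payoffs are distinct. We use the following standard estimate.

\begin{lemma}\label{lem:match}
Consider a bipartite graph with $s\ge1$ vertices on each side, whose edges are absent independently with probability at most $\bar p$. It has no perfect matching with probability at most $4s^2\bar p^{\,s/2}$. For $\bar p\le1/16$, this is at most $4\sqrt{\bar p}$.
\end{lemma}
\begin{proof}
If there is no perfect matching, Hall's theorem gives $i\le(s+1)/2$ vertices on one side and $s+1-i$ on the other with no edge between them. This has probability at most $2\sum_{i\ge1}(s^2\bar p^{\,s/2})^i$, which gives the first bound whenever that bound is below $1$. The second follows from $s^2\le4^{s-1}$.
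\end{proof}

\paragraph{Many resources: $K\ge2N/p_0$.}
By~\eqref{eq:many}, the $N$ best resources have payoff at least $3/4$. By Lemma~\ref{lem:match}, with probability $1-e^{-cN}$ we can match the players to them using weights at least $1/2$. Joining an occupied resource then pays at most $2/3$, and every empty resource is worse than every occupied one. So this profile is a PNE.

\paragraph{Few resources: $K\le N^{q/400}$.}
By~\eqref{eq:laws}, $\mu$ has a density. Let $\beta=N^{-1/200}$, and let $A$ consist of $(0,\beta)$ and the points where the density exceeds $1/\beta$. Then $|A|\le2\beta$, so some payoff lies in $A$ with probability $O(K\beta^q)=O(N^{-q/400})$. Conditioned on the complement, the payoffs are independent, with densities at most $2/\beta$. By Hoeffding's inequality, $\sum_jw_{j,k}\ge\beta N$ for all $k$ with probability $1-e^{-cN}$. Theorem~\ref{thm:large} bounds the remaining failure probability by $O(K^{10}\beta^{-14}N^{-1/4})=O(N^{-1/10})$.

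\paragraph{The remaining range: $N^{q/400}<K<2N/p_0$.}
Fix $\alpha$ with $1/(2q)<\alpha<1/a$, and put
\[
\eta=K^{-\alpha},\qquad\xi=\eta\log N=o(\sqrt\eta).
\]
We write $x\approx x'$ for $x=(1+O(\xi))x'$. Split $(0,1]$ into \emph{cells} $\big((1+\eta)^{-i-1},(1+\eta)^{-i}\big]$, $i\ge0$, and let $\bar\mu_k$ be the right endpoint of the cell containing $\mu_k$.

Let $\lambda$ be the $N$th largest of the \emph{quotients} $\bar\mu_k/m$, where $k\in[K]$ and $m\ge1$ is an integer, counted with multiplicity. This is the threshold that describes equilibria when all weights are equal~\cite{xu23}. Under~\eqref{eq:many} we have $\lambda\ge cK/N$, so $n^*:=\lceil2/\lambda\rceil\le CN/K$.

Call resource $k$ \emph{minor} if $\bar\mu_k\le(1+\sqrt\eta)\lambda$, and \emph{major} otherwise. Let $n_k$ be the number of players on $k$. A profile is \emph{admissible} if $n_k\le1$ for minor $k$ and $1\le n_k\le2\bar\mu_k/\lambda$ for major $k$. Assigning one player to each of the $N$ largest quotients gives an admissible profile.

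For major $k$, define
\[
r_k=\min\Big\{\frac\lambda{\bar\mu_k},\frac12\Big\},\qquad\chi_k(s)=r_k+(1-r_k)\log\frac{1-r_k}{1-s}\quad(0\le s<1).
\]
The function $\chi_k$ is convex and tangent to the identity at $r_k$. It satisfies
\begin{equation}\label{eq:chi}
\chi_k'\ge\tfrac12,\qquad\chi_k(s)\ge s,\qquad\chi_k(s)-s\le5(s-r_k)^2\ \text{ for }s\le\tfrac23 .
\end{equation}
On admissible profiles we use the potential
\[
\Psi=\sum_k\mu_kY_k,\qquad Y_k=\begin{cases}n_k&k\text{ minor},\\(1-r_k)\log W_k+n_k\chi_k(0)&k\text{ major}.\end{cases}
\]
Filling an empty minor resource adds exactly the entrant's payoff to $\Psi$. A player who joins an occupied major resource $k$ and obtains share $s$ adds $\mu_k\chi_k(s)$. Admissibility and the functions $Y_k$ depend on the payoffs only through their cells.

Call player $j$ \emph{strong for $k$} if $w_{j,k}\ge1-\eta$. A \emph{transfer from $j$ to resource $l$} is a reassignment of the players with the following effect. Resource $\pi_j$ loses $j$, resource $l$ gains a player who is strong for it, and on at most $D=\lceil2\log_2K\rceil+4$ other resources one player is replaced by a strong one. We allow $l=\pi_j$.

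\begin{lemma}\label{lem:transfer}
With probability $1-O(N^{-c})$, at every admissible maximizer of $\Psi$ there is a transfer from every player to every resource.
\end{lemma}
\begin{proof}
Condition on distinct payoffs satisfying~\eqref{eq:many}. A maximizer occupies all major resources, and the minor resources it occupies are the best ones. Since each resource holds at most $n^*$ players, it occupies the set $B$ of the $\lceil N/n^*\rceil$ best resources.

Let $s_0=\lfloor N/(8n^*)\rfloor\ge cK$. Each pair is strong with probability $p\ge\eta^a/C_0$, and $pK\ge N^c$ because $a\alpha<1$. We claim that, for all $1\le s\le s_0$:
\begin{enumerate}
\item[(i)] any $s$ players are, between them, strong for at least $4s$ resources of $B$;
\item[(ii)] any $s$ resources have, between them, at least $4sn^*$ strong players;
\item[(iii)] any $s_0$ players and any $s_0$ resources contain a strong pair.
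\end{enumerate}
By union bounds, these fail with probability at most
\[
\sum_sN^sK^{4s}e^{-ps|B|/2},\qquad\sum_sK^sN^{4sn^*}e^{-psN/2},\qquad(NK)^{s_0}e^{-ps_0^2},
\]
respectively. Each bound is $O(1/N)$, since $p|B|$, $pN/n^*$ and $ps_0$ are all at least $N^c$.

Fix a maximizer $\pi$, a player $j$ and a resource $l$. Form a digraph on the occupied resources other than $\pi_j$ and $l$, with an arc $k\to k'$ if some player on $k$ is strong for $k'$. A vertex is a source if $j$ is strong for it, and a sink if it holds a player who is strong for $l$.

By (i), a source exists, and any $s\le s_0$ vertices have at least $4s-2\ge2s$ out-neighbors. By (ii), a sink exists, and any $s\le s_0$ vertices have at least $2s$ in-neighbors. So within $\lceil\log_2K\rceil$ steps, $s_0$ vertices can be reached from the sources and $s_0$ vertices can reach the sinks. By (iii), an arc joins the first set to the second. Hence there is a simple path from a source to a sink with at most $D$ vertices. Move $j$ to its first vertex, move one player along each arc, and move one player from its last vertex to $l$.
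\end{proof}

\begin{lemma}\label{lem:structure}
On the event of Lemma~\ref{lem:transfer}, every admissible maximizer of $\Psi$ satisfies:
\begin{enumerate}
\item[(a)] every player on a major resource has weight $1-O(\xi)$ there;
\item[(b)] $\mu_k/(n_k+1)\le(1+O(\xi))\lambda$ for every $k$;
\item[(c)] $\mu_k/n_k\ge(1-O(\xi))\lambda$ for every occupied $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For major $k$ let $\nu_k=\mu_k/(W_k+1)$. Admissibility gives $\nu_k\ge\lambda/4$. Let $\nu$ be the largest $\nu_k$, or $0$ if no resource is major.

Replacing a player on a major resource by a strong one leaves a load of at least $\max\{W_k,1\}-\eta$. This lowers $\log W_k$ by at most $2\eta/\max\{W_k,1\}\le4\eta/(W_k+1)$. Replacements on minor resources do not affect $\Psi$. So the replacements in a transfer cost at most $4D\eta\nu$ in total.

Let $j$ be on a major resource $k$, and suppose $t=1-\eta-w_{j,k}>0$. A transfer from $j$ to $k$ is admissible, and at $k$ it gains at least $\frac12\mu_k\log(1+t/W_k)\ge\nu_kt/2$. By maximality,
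\begin{equation}\label{eq:weights}
w_{j,k}\ge1-\eta-8D\eta\,\nu/\nu_k .
\end{equation}

Call an occupied resource $k$ \emph{crowded} if $\bar\mu_k/n_k\le\lambda$, and call $l$ \emph{open} if $\bar\mu_l/(n_l+1)\ge\lambda$. No resource is both. A crowded major resource has $n_k\ge2$ and $1/n_k\le r_k$, and an open minor resource is empty. So a transfer from the lightest player of a crowded $k$ to an open $l$ is admissible.

If $k$ is major, then by~\eqref{eq:chi} the removal costs at most
\[
\mu_k\chi_k(1/n_k)\le\tfrac12\mu_k(r_k+1/n_k)\le\tfrac12(\lambda+\mu_k/n_k).
\]
The last bound also holds for minor $k$, where the cost is $\mu_k\le\lambda$. The addition at $l$ gains at least the entrant's payoff. Therefore
\begin{equation}\label{eq:exchange}
(1-\eta)\frac{\mu_l}{n_l+1}\le\frac12\Big(\lambda+\frac{\mu_k}{n_k}\Big)+4D\eta\nu .
\end{equation}

Fewer than $N$ quotients exceed $\lambda$, so a crowded resource exists. Thus
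\begin{equation}\label{eq:entry}
(1-\eta)\mu_l/(n_l+1)\le\lambda+4D\eta\nu
\end{equation}
for every open $l$, and trivially for every other $l$. If $l$ attains $\nu$, then~\eqref{eq:weights} gives $\nu\approx\mu_l/(n_l+1)$, and~\eqref{eq:entry} yields $\nu\le2\lambda$. Now (a) follows from~\eqref{eq:weights} and (b) from~\eqref{eq:entry}.

Claim (c) is immediate if $\bar\mu_k/n_k\ge\lambda$. Otherwise, one of the $N$ quotients $\bar\mu_i/m$ with $m\le n_i$ is below $\lambda$. Since at least $N$ quotients are at least $\lambda$, some resource $l$ is open. Then~\eqref{eq:exchange} gives (c).
\end{proof}

For a resource $k$ and $m\le N$, let $\lambda_{k,m}$ be the $(N-m+1)$th largest of the numbers $\mu_l/i$ with $l\ne k$ and integer $i\ge1$. It does not depend on $\mu_k$.

\begin{lemma}\label{lem:deviation}
Let $\pi$ be an admissible maximizer that satisfies (a)--(c), and in which every player on a minor resource has weight at least $4\sqrt\eta$. If $\pi'$ is a profitable deviation, then $\pi'$ is admissible, and there are a major resource $k$ and an integer $m\in[2,N]$ such that:
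\begin{enumerate}
\item[(1)] $Y_k(\pi')\ne Y_k(\pi)$, and $\Psi(\pi)-\Psi(\pi')\le C\bar\mu_k\xi^2\,(Y_k(\pi')-Y_k(\pi))^2$;
\item[(2)] $Y_k(\pi)$ and $Y_k(\pi')$ are within $C(\xi+r_k)$ of $(1-r_k)\log(\bar\mu_k/\lambda)$;
\item[(3)] $\bar\mu_k\approx m\lambda_{k,m}$ and $r_k\le2/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (a) and (c), every player earns at least $(1-O(\xi))\lambda$. Joining an occupied minor resource pays at most $(1+\sqrt\eta)\lambda/(1+4\sqrt\eta)\le(1-\sqrt\eta)\lambda$, which is not profitable. By (a) and (b), any other deviation pays at most $(1+O(\xi))\lambda$. So the mover's payoffs before and after the move are both $\approx\lambda$. In particular, she was not alone on a major resource.

Let $k$ be either end of the move, and let $m$ be the number of players on it, including the mover. We claim that
\begin{equation}\label{eq:level}
\mu_k/m\approx\lambda .
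\end{equation}
For minor $k$, the left side is her payoff. If she leaves a major $k$, the claim follows from (a). If she joins a major $k$, then (b) gives the upper bound. The lower bound holds because, by (a), her new payoff is at most $(1+O(\xi))\mu_k/m$. It follows that $\pi'$ is admissible.

At a major end $k$, her share $s$ satisfies $s\approx\lambda/\bar\mu_k$. Also $s\le\frac12+O(\xi)$, because another player of weight $1-O(\xi)$ is present. Hence $s\approx r_k$. By~\eqref{eq:chi}, her contribution $\mu_k\chi_k(s)$ to $\Psi$ differs from her payoff by $O(\mu_kr_k^2\xi^2)$. At a minor end the two are equal.

Since $\Psi(\pi')\le\Psi(\pi)$ and the move is profitable, some end is major. Let $k$ be a major end with the largest $\mu_kr_k^2$. Then $\Psi(\pi)-\Psi(\pi')=O(\mu_kr_k^2\xi^2)$, while $|Y_k(\pi')-Y_k(\pi)|=\chi_k(s)\ge r_k/2$. This proves (1).

By~\eqref{eq:level} and $m\ge2$, we have $r_k/2\le1/m\le2r_k$. In both profiles, $(1-O(\xi))(m-1)\le W_k\le m$. So $\log W_k=\log(\bar\mu_k/\lambda)+O(\xi+r_k)$. Moreover $0\le n_k\chi_k(0)\le5mr_k^2=O(r_k)$. This proves (2).

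For (3), let $n'_l$ be the number of players on $l$ other than the mover. By (c), the $N-m$ numbers $\mu_l/i$ with $l\ne k$ and $i\le n_l'$ are at least $(1-O(\xi))\lambda$. By (b), and by~\eqref{eq:level} at the other end of the move, all remaining numbers $\mu_l/i$ with $l\ne k$ are at most $(1+O(\xi))\lambda$, and one of them is $\approx\lambda$. So $\lambda_{k,m}\approx\lambda$, and (3) follows from~\eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random} in the remaining range]
Take the lexicographically first admissible maximizer of $\Psi$. It is determined by the payoffs and the weights on major resources. Given these, the weights on minor resources are still i.i.d. By Lemma~\ref{lem:match} with $\bar p=C_0(4\sqrt\eta)^{a'}$, with probability $1-O(N^{-c})$ we can permute the players on minor resources so that each has weight at least $4\sqrt\eta$. The result $\pi$ is still a maximizer.

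By Lemmas~\ref{lem:transfer}--\ref{lem:deviation}, outside an event of probability $O(N^{-c})$, either $\pi$ is a PNE or some resource $k$ is \emph{bad}. Here bad means that $k$ is major and (1)--(3) hold for some admissible maximizer, some admissible $\pi'$ and some $m$.

Fix $k$, all weights, and all payoffs except $\mu_k$. Restrict $\mu_k$ to one cell. This fixes $\lambda$, the admissible profiles and all the functions $Y_l$. So $\Psi$ is affine in $\mu_k$, with slope $Y_k$. Apply Lemma~\ref{lem:iso} to the admissible profiles whose slope lies in the interval given by (2). By (1), the values of $\mu_k$ in this cell that make $k$ bad have measure
\[
O\big(\bar\mu_k\xi^3+\bar\mu_k\xi^2r_k\big).
\]
Over all cells, the first term sums to $O(\xi^3/\eta)$. By (3), every cell containing a bad value is associated with some $m\le N$. Each $m$ accounts for $O(\xi/\eta)$ cells, and in these $\bar\mu_kr_k\le2/m$. So the second term sums to $O(\xi^3\log N/\eta)$.

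The bad values of $\mu_k$ therefore have measure $O(\eta^2\log^4N)$. By~\eqref{eq:laws} and a union bound over $k$, some resource is bad with probability
\[
O\big(K^{1-2q\alpha}\log^4N\big)=O(N^{-c}),
\]
because $2q\alpha>1$ and $K>N^{q/400}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
We use the notation from the proof of Theorem~\ref{thm:general} and the parameters of Section~\ref{sec:alg}. Monotonicity is needed only in the following lemma.

\begin{lemma}\label{lem:local}
Let $\theta\in[0,1]^K$ and $\|d\|_\infty\le2L$. A profile $\pi$ obtained by climbing $\Phi_{\theta,d}$ is near-optimal at $\theta$. This includes the case $\Phi_{\theta,0}=P_\theta$.
\end{lemma}
\begin{proof}
Let $\pi^*$ maximize $P_\theta$, and put
\[
G_j=b_j(\pi_j^*)-b_j(\pi_j)+\sum_kw_{j,k}\,h_k(W_k(\pi),\theta_k)\big(\mathbf 1[k\in\pi_j^*]-\mathbf 1[k\in\pi_j]\big).
\]
The integrals in $P_\theta$ are concave in the loads, so $V(\theta)-P_\theta(\pi)\le\sum_jG_j$. Moving $j$ alone to $\pi_j^*$ changes $\Phi_{\theta,d}$ by at least $G_j-2L\sum_kw_{j,k}^2$, and this change is less than $\zeta$. Hence $\sum_jG_j\le N\zeta+2KL\omega\le\gamma$.
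\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We have $\delta_1^2\le v\le\ell\delta_1^2$. So $T$, $1/\zeta$ and the ranges of all functions climbed are polynomially bounded, which gives the running time.

We may assume $\kappa\ell\le1/4$, since otherwise the probability bound is trivial. Then $v\le\omega$, so $\omega\le Tv\le2\omega$. Each step has mean zero and second moment $v$. Thus $\E\|Z_\tau\|_2^2\le2\omega$.

Consider an ideal run, in which $\theta^0$ is uniform on the cube and independent of $(Z,\tau)$. The laws of $(\theta^0,Z,\tau)$ in the real and ideal runs differ in total variation by at most $\phi\,\E\|Z_\tau\|_1\le\phi\sqrt{2K\omega}$. In the real run $\theta^\tau=\theta$. So it suffices to show that in the ideal run $\pi^\tau$ is likely to be a PNE for $\theta^\tau$. For the analysis, continue that run until time $T$.

Let $H_t=\Phi_{\theta^{t+1},d}(\pi^{t+1})-\Phi_{\theta^{t+1},d}(\pi^t)\ge0$. The difference $\Phi_{\theta^{t+1},d}(\pi^t)-\Phi_{\theta^t,d}(\pi^t)$ equals $(Z_{t+1}-Z_t)\cdot y(\pi^t)$ and has mean zero. Telescoping, and using~\eqref{eq:close} and Lemma~\ref{lem:local}, we get
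\[
\sum_{t<T}\E H_t\le\E[V(\theta^T)-V(\theta^0)]+5KL\omega .
\]
Given $Z_t$, the coordinates of $\theta^t$ are independent with densities at most $\phi$. The steps are symmetric, so~\eqref{eq:J} gives $\E[V(\theta^{t+1})-V(\theta^t)]\le\phi Lv/2$. Therefore
\begin{equation}\label{eq:budget}
\sum_{t<T}\E H_t\le6KL\phi\,\omega .
\end{equation}

Call time $t$ \emph{loose} if some unilateral move from $\pi^t$ changes some $y_k$ by an amount of absolute value $z>0$ and lowers $\Phi_{\theta^t,d}$ by at most $\kappa z^2$. Then $\omega_0\le z\le L$, so there is an $i$ with $2\kappa z\le\delta_i\le4\kappa z$. With probability $v/(2K\ell\delta_i^2)$, the next step is $\pm\delta_ie_k$ with the sign that favors this move. The move then gains at least $\kappa z^2\ge\zeta$. Climbing starts with the best move, so in this case $H_t\ge\kappa z^2\ge\delta_i^2/(16\kappa)$. It follows that
\[
\E H_t\ge\frac{v}{32K\ell\kappa}\,\Prob[t\text{ is loose}].
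\]
Together with~\eqref{eq:budget} and $Tv\ge\omega$, this gives $\Prob[\tau\text{ is loose}]\le192K^2L\phi\,\ell\kappa$.

Finally, put $\epsilon=\omega^{1/5}$ and $\rho=\omega^{2/5}$. By Lemma~\ref{lem:stable} and Markov's inequality, $\Lambda_\rho(\theta^0)>\epsilon$ has probability at most $32K^2L\phi\epsilon$. The event $\|Z_\tau\|_\infty>\rho$ has probability at most $2\omega/\rho^2=2\epsilon$. The point $\theta^\tau$ lies outside the cube with probability at most $\phi\sqrt{2K\omega}$.

Outside these three events, Lemma~\ref{lem:local} shows that $\bar\pi$ and $\pi^\tau$ are near-optimal at $\theta^0$ and $\theta^\tau$, respectively. So $\|y(\pi^\tau)-y(\bar\pi)\|_\infty\le\epsilon$, and Lemma~\ref{lem:error} applies with $3KL\epsilon=\kappa$. Every unilateral move changes some load, so a profitable deviation would make $\tau$ loose. Adding the error probabilities gives $O(K^3L^2\phi\,\ell\,\omega^{1/5})$.
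\end{proof}

\end{document}
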